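# A DETERMINISTIC BAHADUR–KIEFER THEOREM

Claude

*Autonomous unpublished manuscript*

> Let $\alpha_n$ and $R_n$ be the empirical and the Bahadur–Kiefer process of an arbitrary sequence in $[0,1]$. We prove that $n^{1/2}\|R_n\|\ge c\log\log n$ for all $n$ outside a set of density zero. This order is best possible, and so is the logarithmic exponent in our bound for the exceptional set. Together with the inequality $n^{1/2}\|R_n\|\ge\|\alpha_n\|^2$, the bound remains optimal when the size of $n^{1/2}\|\alpha_n\|$ is prescribed, provided that this size is sufficiently regular, is of larger order than $\log n$ and is $O(n^\kappa)$ for some $\kappa<1$.

*AMS 2020 subject classifications.* 62G30, 11K38, 60F15.

*Key words and phrases.* Bahadur–Kiefer process, irregularities of distribution, van der Corput sequence.

Let $x_1,x_2,\dots$ be any points of $[0,1]$. For $n\in\mathbb N$ and $0\le t\le1$, put

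$$F_n(t)=\frac1n\#\{i\le n:x_i\le t\},\qquad Q_n(t)=\inf\{s\in[0,1]:F_n(s)\ge t\}.$$

With $I$ the identity, the empirical, quantile and Bahadur–Kiefer processes of the sequence are

$$\alpha_n=n^{1/2}(F_n-I),\qquad\beta_n=n^{1/2}(Q_n-I),\qquad R_n=\alpha_n+\beta_n.$$

We write $\|\cdot\|$ for the supremum norm and $|A|$ for the Lebesgue measure of $A$. It is convenient to measure errors in numbers of points, so we set

$$D_n=n^{1/2}\alpha_n,\qquad B_n=n^{1/2}\|R_n\|=n\|F_n+Q_n-2I\|.$$

Thus $D_n$ is the discrepancy function of $x_1,\dots,x_n$.

For independent uniform observations, the study of $R_n$ began with Bahadur (1966). In that case

$$\lim_{n\to\infty}\frac{B_n}{(\|D_n\|\log n)^{1/2}}=1\quad\text{a.s.}\tag{1}$$

Convergence in probability is due to Kiefer (1970), the almost sure upper bound to Shorack (1982) and the almost sure lower bound to Deheuvels and Mason (1990). Einmahl (1996) obtained the lower bound by elementary means, viewing $R_n$ as an increment of $\alpha_n$ over an interval whose length is set by $\alpha_n$ itself. That description makes sense for every sequence. It raises the question of how much of the lower bound holds with no probabilistic assumption at all.

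For a single $n$, equally spaced points give $\|D_n\|\le1$ and $B_n\le1$. For an infinite sequence, Schmidt (1972) proved that $\|D_n\|\ge c\log n$ infinitely often; see Tijdeman and Wagner (1980) and Halász (1981) for versions with small exceptional sets. Discrepancy on short intervals is studied in Clément and Steinerberger (2025) and Korsky (2026). These results do not by themselves bound $B_n$ from below. Indeed, $B_n$ tests only one interval at each $s$, the one between $s$ and $F_n(s)$, and the sequence chooses that interval. We know of no earlier result showing even that $B_n$ is always unbounded.

In this note we determine the order of the best lower bound.

**THEOREM 1.** *For every sequence in $[0,1]$ and every $n$,*

$$B_n\ge\|\alpha_n\|^2.\tag{2}$$

*For each $\varepsilon\in(0,1)$ there are $c,C\in(0,\infty)$, depending only on $\varepsilon$, such that for every sequence in $[0,1]$ and every $N\ge3$,*

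$$\#\{3\le n\le N:B_n\le c\log\log n\}\le\frac{CN}{(\log N)^{1-\varepsilon}}.\tag{3}$$

In particular, no sequence of observations, however dependent, has a uniform Bahadur representation $Q_n=2I-F_n+O(1/n)$.

The van der Corput sequence $v_0,v_1,\dots$ is given by $v_i=\sum_r\epsilon_r2^{-r-1}$, where $i=\sum_r\epsilon_r2^r$ in binary notation.

**THEOREM 2.** *Let $x_i=v_{i-1}$. There is an absolute constant $C$ such that, for $n=2^k+p$ with $k\ge1$ and $0\le p<2^k$,*

$$B_n\le C\log\Big(2+\frac{p\log n}{n}\Big).\tag{4}$$

For this sequence $B_n=O(\log\log n)$, and $B_n$ is bounded along the powers of two. Moreover, given $c>0$ and a sufficiently small $\varepsilon>0$, (4) gives $B_n\le c\log\log n$ for all $p\le2^kk^{\varepsilon-1}$ and large $k$. So (3) is false for $\varepsilon=0$, whatever the constants.

In view of (1), one might expect $\log\log n$ to be attainable only when the discrepancy is very small. The next result shows that this is not so. Call $\varphi:\mathbb N\to(0,\infty)$ *admissible* if

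$$\frac{\varphi(n)}{\log n}\to\infty,\qquad\varphi(n)=O(n^\kappa)\ \text{ for some }\kappa<1,$$

$$\max_{j\le n}\varphi(j)=O(\varphi(n)\log n),\qquad\max_{n\le j\le n+n/(\log n)^2}\Big|\frac{\varphi(j)}{\varphi(n)}-1\Big|\to0.$$

Examples are $n^\kappa$ with $0<\kappa<1$ and $(\log n)^a$ with $a>1$.

**THEOREM 3.** *For every admissible $\varphi$ and every $\varepsilon>0$ there is a sequence in $[0,1]$ with*

$$\|D_n\|\sim\varphi(n)\quad\text{and}\quad B_n\le(1+\varepsilon)\|\alpha_n\|^2+O(\log\log n).\tag{5}$$

Hence, among the sequences with $\|D_n\|\sim\varphi(n)$, the smallest possible order of $B_n$ on a set of density one is

$$\varphi(n)^2/n+\log\log n.$$

Taking $\varphi(n)=n^{3/4}$ also shows that the constant 1 in (2) is sharp. We do not determine the best constant in front of $\log\log n$.

One can even keep the denominator of (1) asymptotically unchanged and reduce its numerator, which is $n^{1/4+o(1)}$, to the least order that Theorem 1 allows.

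**COROLLARY.** *Let $\alpha_n^U$ be the empirical process of independent uniform variables. For almost every realization there is a sequence in $[0,1]$ with $\|\alpha_n\|/\|\alpha_n^U\|\to1$ and $B_n=O(\log\log n)$.*

The iterated logarithm in (3) comes from using an argument of Schmidt's type twice. The first use shows that, as $n$ varies slightly, the endpoint $F_n(s)$ sweeps through almost $\log n$ mean spacings. If $B_n$ stays small, the discrepancy must then be small throughout a window of that size. The second use shows that the points in such a window usually have discrepancy of order at least $\log\log n$.

Besides basic properties of Shannon entropy, we need three known facts. The last two are used only for the Corollary.

**FACT 1** [van der Corput (1935); for short intervals, cf. Clément and Steinerberger (2025)]. If $m$ is a power of two dividing $N$, then $v_N<1/m$ and

$$\{v_i:N\le i<N+m\}=v_N+\{0,1/m,\dots,(m-1)/m\}.$$

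For any set $J$ of $d$ consecutive indices and any interval $A\subset[0,1]$,

$$\#\{i\in J:v_i\in A\}=d|A|+O\big(\log(2+d|A|)\big),\tag{6}$$

with an absolute constant.

To see the uniformity in (6), assume $|A|>0$ and let $2^a$ be the least power of two with $2^a|A|\ge1$. Split $J$ into maximal dyadic blocks, at most two of each length. There are $O(\log(2+d|A|))$ blocks of length at least $2^a$, and each contributes an error of at most 1. The remaining indices lie in two dyadic blocks of length $2^a$ and contribute $O(1)$.

**FACT 2** [Chung (1949) and Mogul'skii (1979)]. Almost surely,

$$\limsup_{n\to\infty}(\log\log n)^{-1/2}\|\alpha_n^U\|<\infty,\qquad\liminf_{n\to\infty}(\log\log n)^{1/2}\|\alpha_n^U\|>0.$$

**FACT 3** [Dvoretzky, Kiefer and Wolfowitz (1956) and Massart (1990)]. For all $n$ and $\lambda\ge0$, $P(\|\alpha_n^U\|\ge\lambda)\le2\exp(-2\lambda^2)$.

Our first lemma contains (2). Its part (7) is a deterministic counterpart of relation (9) in Einmahl (1996). The proofs of (2) and (8) use the discrete form of Glaeser's inequality for nonnegative functions with bounded second derivative. That $\alpha_n^2$ is tied to $R_n$ is familiar from Vervaat (1972).

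**LEMMA 1.** *Inequality (2) holds. If $\mu_n$ is the largest multiplicity of a point among $x_1,\dots,x_n$, then*

$$\|D_n\circ F_n-D_n\|\le B_n\le\|D_n\circ F_n-D_n\|+2\mu_n.\tag{7}$$

*Furthermore, for $s,s'\in[0,1]$,*

$$|D_n(s')-D_n(s)|\le2(nB_n|s'-s|)^{1/2}+4B_n.\tag{8}$$

**PROOF.** Write $F=F_n$, $Q=Q_n$ and $\delta=B_n/n>0$. Let $t=F(s)$. Then $Q(t)\le s$, and $s\le Q(t+)$ if $t<1$. Since $F$ is right-continuous, $|F(t)+s-2t|\le\delta$; the upper bound is trivial if $t=1$.

Similarly, let $s=Q(t)$. Then $t\le F(s)$, and $F(s-)\le t$ if $s>0$. Since $Q$ is left-continuous, $|Q(s)+t-2s|\le\delta$; the lower bound is trivial if $s=0$. Thus

$$\|\Phi\circ\Phi-2\Phi+I\|\le\delta\qquad\text{for }\Phi=F\text{ and }\Phi=Q.\tag{9}$$

For $\Phi=F$ this is the first inequality in (7).

For the second, put $\delta'=\|F\circ F-2F+I\|$ and $s=Q(t)$. Then

$$F(t)\le F(F(s))\le2F(s)-s+\delta'.$$

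If $s>0$, then $F(t)\ge F(F(x))$ for $x<s$, whence $F(t)\ge2F(s-)-s-\delta'$. This also holds for $s=0$, with $F(0-)=0$. Both $F(s)$ and $F(s-)$ are within $\mu_n/n$ of $t$, and (7) follows.

Next let $h=|F(s)-s|$. By (9), the successive steps of the $F$-orbit of $s$, measured in the direction of the first step, are at least $h,h-\delta,h-2\delta,\dots$. The steps of the $Q$-orbit, measured in the opposite direction, are at least $h-\delta,h-2\delta,\dots$. Both orbits stay in $[0,1]$, so

$$1\ge\sum_{i\in\mathbb Z}(h-|i|\delta)^+\ge h^2/\delta.$$

The last inequality is the trapezoidal bound for the convex function $(h-x)^+$ on $[0,\infty)$. This proves (2).

Finally, for $x\le x'$ consider the iterates $d_i=\Phi^i(x')-\Phi^i(x)\ge0$. Their second differences are at most $2\delta$ in absolute value. If $h=d_0-d_1>0$, it follows that $d_0\ge\sum_{i\ge0}(h-2i\delta)^+\ge h^2/(4\delta)$. Hence always

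$$d_0-d_1\le2(\delta d_0)^{1/2}.$$

Let $s<s'$. The choice $\Phi=F$ gives the lower bound on $D_n(s')-D_n(s)$ required in (8). If instead $h=F(s')-F(s)-(s'-s)>0$, take $\Phi=Q$, $x'=F(s')$ and $x\downarrow F(s)$. Then $d_1\le s'-s$, so $h^2\le4\delta(s'-s+h)$. This gives $h\le2(\delta(s'-s))^{1/2}+4\delta$. ∎

For ordinary discrepancy functions, part (i) of the next lemma is essentially the known strong form of Schmidt's theorem mentioned above. Following the growth of a range from scale to scale is also Schmidt's idea. Part (ii) adds what we need here: the values fill an interval without large gaps, even when the set of indices is sparse.

**LEMMA 2.** *For $\gamma\in(0,1)$ there is a $c_\gamma>0$ such that the following holds for all integers $m\ge m_\gamma$. Let $M\ge1$, $y_1,\dots,y_m\in[0,1]$ and $J\subset\{0,\dots,m\}$ with $\#J\ge Mm^\gamma$. Let $f_j:[0,1]\to[-M,M]$, $j\in J$, be Borel functions such that*

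$$\tfrac12(j-i)\tau\le[f_i(t+\tau)-f_i(t)]-[f_j(t+\tau)-f_j(t)]\le2(j-i)\tau\tag{10}$$

*whenever $i<j$ are in $J$, $\tau\ge1/(m\log m)$, and $(t,t+\tau]\subset[0,1]$ contains none of $y_{i+1},\dots,y_j$. Then:*

(i) *$M\ge c_\gamma\log m$.*

(ii) *There are $j\in J$ and $T\subset[0,1]$ with $|T|\ge c_\gamma$ such that*

$$\min_{i\in J}|f_i(t)-f_j(t)-a|\le3\qquad\text{for all }t\in T\text{ and }0\le a\le\frac{c_\gamma\log m}{\log\log m}.$$

**PROOF.** Fix an integer $b\ge6^{4/\gamma}$, put $\eta=\gamma/16$, and let $k$ be the least integer with $b^k>m$. An *$r$-block* is an integer interval $[zb^r,(z+1)b^r)$ with $z\in\mathbb Z$. Let $A_r(j)$ be the $r$-block containing $j$.

Take $j$ and $t$ independent and uniform on $J$ and $[0,1]$, and put $Y=\lfloor f_j(t)\rfloor$. For $1\le r\le k$, let $j_r$ be a conditionally independent copy of $j$ given $(t,Y,A_r(j))$. Set $p_r=P(|j-j_r|>b^{r-1})$.

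Since $Y$ takes at most $4M$ values, the chain rule for the entropy $H$ gives, for large $m$,

$$\sum_{r=1}^kH\big(A_{r-1}(j)\mid t,Y,A_r(j)\big)=H(j\mid t,Y)\ge\log\frac{\#J}{4M}\ge\frac34\gamma k\log b.$$

The $r$th term is unchanged if we also condition on $j_r$. There are then at most three possibilities for $A_{r-1}(j)$ if $|j-j_r|\le b^{r-1}$, and at most $b$ otherwise. So this term is at most $\log2+\log3+p_r\log b$, and hence

$$\sum_{r=1}^kp_r\ge\gamma k/2.\tag{11}$$

Let $w$ be an integer with $2\le w\le\gamma k/8$, and put

$$\theta_r=2+rb^{-w},\qquad L=\frac{\eta\gamma k}{128\,bw}.$$

An *$r$-chain at $t$* is a finite sequence of indices $i\in J$, all in one $r$-block, along which consecutive values $f_i(t)$ differ by at most $\theta_r$. Define

$$\rho_r(j,t)=L\wedge\max\{f_i(t)-f_j(t):i\text{ is joined to }j\text{ by an }r\text{-chain at }t\}.$$

Then $0=\rho_0\le\rho_1\le\dots\le\rho_k\le L$. We shall show that

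$$q:=P(\rho_k(j,t)=L)\ge\gamma/32.\tag{12}$$

Fix $r$ with $w\le r\le k$. Write $j'=j_r$, $\tau=\eta b^{-r}$ and $t'=t+\tau\pmod1$. Note that $\tau\ge1/(m\log m)$ for large $m$. The four pairs $(j,t)$, $(j',t)$, $(j,t')$ and $(j',t')$ have the same distribution. Let $G_r$ be the event that

- $|j-j'|>b^{r-1}$;
- $t+\tau<1$, and $(t,t']$ contains no $y_i$ with $i\in A_r(j)$;
- $\rho_k<L$ at all four pairs.

Since $j$ and $t$ are independent, $P(G_r)\ge p_r-2\eta-4q$.

Suppose that $G_r$ occurs and, by symmetry, that $j<j'$. Put $u_i=f_i(t')-f_i(t)$. By (10),

$$\eta/(2b)\le u_j-u_{j'}\le1.$$

As $|f_j(t)-f_{j'}(t)|<1$, the indices $j,j'$ form an $r$-chain both at $t$ and at $t'$. At each of these two points they are therefore joined to the same indices. The truncation at $L$ is not active, so

$$[\rho_r(j,t)-\rho_r(j,t')]+[\rho_r(j',t')-\rho_r(j',t)]=u_j-u_{j'}\ge\frac\eta{2b}.\tag{13}$$

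Within an $(r-w)$-block contained in $A_r(j)$, the $u_i$ differ by at most $2\eta b^{-w}\le\theta_r-\theta_{r-w}$. An $(r-w)$-chain in such a block at one of $t,t'$ is thus an $r$-chain at the other. This gives

$$\rho_r(j,t')\ge\rho_{r-w}(j,t)-2\eta b^{-w},\qquad\rho_r(j',t)\ge\rho_{r-w}(j',t')-2\eta b^{-w}.$$

Insert these bounds in (13). Since $b\ge16$, the sum of the nonnegative function $\rho_r-\rho_{r-w}$ over the four pairs is at least $\eta/(4b)$ on $G_r$.

Now take expectations and sum over $r$. We have $\sum_{r=w}^k(\rho_r-\rho_{r-w})\le wL$, so (11) yields

$$4wL\ge\frac\eta{4b}\Big(\frac{\gamma k}2-w-2\eta k-4qk\Big)\ge\frac{\eta k}{4b}\Big(\frac\gamma4-4q\Big).$$

By the definition of $L$, this is (12).

For (i), take $w=2$ and note that $q>0$ implies $L\le2M$. For (ii), take $w=\lceil\log k\rceil$, so that $\theta_k\le3$. By (12) there is a $j$ for which $T=\{t:\rho_k(j,t)=L\}$ has measure at least $\gamma/32$. For $t\in T$, a chain with steps of size at most 3 leads from $f_j(t)$ to a value at least $f_j(t)+L$. It passes within 3 of every intermediate value. ∎

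**PROOF OF (3).** Let $N$ be a large power of two and $B=c\log\log(2N)$, where $c\in(0,1]$ will be chosen below. We may assume that $B\ge1$. Call $n\in(N,2N]$ *good* if $B_n\le B$. By summation over dyadic ranges, it suffices to show that there are at most $N(\log N)^{\varepsilon-1}$ good indices. The constants implied by $O$ in this proof are absolute, and all estimates are uniform in the sequence.

Let $m$ be the power of two in $[N^{3/4},2N^{3/4})$, and divide $(N,2N]$ into blocks of $m$ consecutive integers. A block is *rich* if it has at least $N^{2/3}$ good indices. The other blocks together have at most $N^{11/12}$ good indices. Put

$$c_1=c_{1/5},\qquad\ell=\frac{c_1\log m}{2\log\log m}.$$

We first show that for every rich block there are a good $n$ in the block and a set $E\subset[0,1-\ell/N]$, with $|E|\ge c_1/12$, such that

$$|D_n(y+h)-D_n(y)|\le C_0B\qquad\text{for }y\in E,\ 0\le h\le\ell/N.\tag{14}$$

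Here $C_0\ge1$ is an absolute constant.

Let the block be $(n_0,n_0+m]$. Put

$$y_i=x_{n_0+i},\qquad J=\{1\le j\le m:n_0+j\text{ is good}\},\qquad f_j=n_0(F_{n_0+j}-I).$$

By (2), $\|f_j\|\le M:=(2NB)^{1/2}$ for $j\in J$. Also $\#J\ge N^{2/3}\ge Mm^{1/5}$.

In the situation of (10), the interval $(t,t+\tau]$ contains the same number $\nu$ of points at times $n_0+i$ and $n_0+j$. Since $N\tau\ge N^{1/5}$, (8) gives $\nu\sim(n_0+i)\tau$. The middle member of (10) therefore equals

$$\frac{n_0\nu(j-i)}{(n_0+i)(n_0+j)}=(1+o(1))(j-i)\tau.$$

So Lemma 2(ii) applies. It yields a good $n$ in the block and a set $T$, with $|T|\ge c_1$, such that for all $t\in T$ and $0\le h\le\ell/N$ some good $n'$ in the block satisfies

$$|F_{n'}(t)-F_n(t)-h|\le3/N.\tag{15}$$

Let $\sigma=N^{-7/8}$, so that $m\sigma\to0$. By (8), $F_n(t+\sigma)-F_n(t)\sim\sigma$ uniformly in $t$. Let $Z$ be the set of points within $4\sigma$ of $\{0,1,y_1,\dots,y_m\}$; then $|Z|\to0$.

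A maximal $2\sigma$-separated subset of $T\setminus Z$ has at least $c_1/(5\sigma)$ elements. Their images under $F_n$ are $\sigma$-separated, so at most $9(m+2)=o(1/\sigma)$ of the images lie in $Z$. Discard the corresponding elements. For each remaining $t$ put

$$Y_t=[F_n(t),F_n(t+\sigma)].$$

These intervals do not overlap. Their union $E$ lies in $[0,1-\ell/N]$ and has measure at least $c_1/12$.

Fix such a $t$ and an $h\in[0,\ell/N]$, and take $n'$ from (15). Since $t\notin Z$, for $s\in[t,t+\sigma]$ we have

$$F_{n'}(s)-F_{n'}(t)=\frac n{n'}\big(F_n(s)-F_n(t)\big).$$

As $m\sigma\to0$, it follows that

$$|F_{n'}(s)-F_n(s)-h|\le4/N.\tag{16}$$

Within distance $3\sigma$ of $t$, and also within distance $3\sigma$ of $F_n(t)$, the function $D_{n'}-D_n$ is affine with slope at most $m$ in absolute value. It therefore varies by $o(1)$ on each of these two intervals. Hence there is a number $\zeta$, not depending on $s$, such that

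$$D_n(F_{n'}(s))-D_n(s)=D_{n'}(F_{n'}(s))-D_{n'}(s)+\zeta+o(1).$$

Applying (7) at both times $n$ and $n'$, we obtain

$$D_n(F_{n'}(s))-D_n(F_n(s))=\zeta+O(B),\qquad t\le s\le t+\sigma.$$

By (8), the jumps of $F_n$ in $(0,1]$ are at most $4B/N$. So each $y\in Y_t$ is within $4B/N$ of some $F_n(s)$ with $s\in[t,t+\sigma]$. By (16), $y+h$ is then within $8B/N$ of $F_{n'}(s)$. Another application of (8) gives

$$D_n(y+h)-D_n(y)=\zeta+O(B),\qquad y\in Y_t.\tag{17}$$

Write $Y_t=[a,a']$. By (8), the average over $Y_t$ of the left side of (17) is

$$\frac1{a'-a}\int_0^h\big(D_n(a'+x)-D_n(a+x)\big)\,dx=O\bigg(\ell\Big(\frac B{N\sigma}\Big)^{1/2}\bigg)=o(1).$$

Thus $\zeta=O(B)$, and (14) is proved.

Now suppose that there are $r\ge1$ rich blocks. Some point $y$ belongs to the sets $E$ of at least $c_1r/12$ of them. Let $\mathcal N$ be the set of the corresponding good indices $n$, one from each of these blocks.

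List the terms of the sequence that fall in $(y,y+\ell/N]$ in order of arrival, and rescale this interval to $(0,1]$. [The same localization is used in Korsky (2026).] Call the resulting points $z_1,z_2,\dots$, continuing the list arbitrarily if it is finite. Let $j(n)$ be the number of arrivals up to time $n$, and put

$$\tilde f_j(t)=\#\{i\le j:z_i\le t\}-jt.$$

These functions satisfy (10) with respect to the $z_i$, the middle member being exactly $(j-i)\tau$. By (14),

$$|j(n)-n\ell/N|\le C_0B,\qquad\|\tilde f_{j(n)}\|\le2C_0B,\qquad n\in\mathcal N.\tag{18}$$

Hence $\tilde J=\{j(n):n\in\mathcal N\}$ is contained in $\{0,\dots,\tilde m\}$, where $\tilde m=\lfloor3\ell\rfloor$.

Choose $c=\min\{1,c_{\varepsilon/2}/(4C_0)\}$. Since $\log\tilde m\sim\log\log N$, we have $2C_0B<c_{\varepsilon/2}\log\tilde m$ for large $N$. Lemma 2(i) then forces

$$\#\tilde J<2C_0B\,\tilde m^{\varepsilon/2}.$$

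By the first inequality in (18), each element of $\tilde J$ arises from $O(BN/(\ell m))$ blocks. Consequently

$$rm=O\big(B^2N\ell^{\varepsilon/2-1}\big)=o\big(N(\log N)^{\varepsilon-1}\big).$$

There are at most $rm+N^{11/12}$ good indices, so (3) follows. ∎

**PROOF OF (4).** By (6), $\|D_n\|=O(\log n)$. The interval between $s$ and $F_n(s)$ therefore has length $O(n^{-1}\log n)$. The first $2^k$ points form a lattice and contribute at most 1 to the discrepancy of this interval. By (6), the other $p$ points contribute $O(\log(2+pn^{-1}\log n))$. Now apply (7) with $\mu_n=1$. ∎

For Theorem 3 the intervals between $s$ and $F_n(s)$ may be long, and (6) is no longer enough. We shall reorder the points so that the errors at the two ends of each interval nearly cancel.

Given $\varepsilon$, put

$$g(s)=\frac{(2\min(s,1-s)+a^2)^{1/2}-a}{(1+a^2)^{1/2}-a},\qquad0\le s\le1,$$

with $a>0$ so small that

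$$g|g'|\le\big((1+a^2)^{1/2}-a\big)^{-2}\le1+\varepsilon/2.\tag{19}$$

The function $g$ vanishes at 0 and 1, is positive in between, and has $\|g\|=1$. Also, $|g'|$ extends continuously to $[0,1]$. Let $K=2\sup|g'|$. From here on, implied constants may depend on $g$.

**LEMMA 3.** *Let $0<\eta\le1/K$, $\Psi=I+\eta g$, $m\in\mathbb N$ and $0<\xi<1/m$. The points $\xi+i/m$, $0\le i<m$, can be ordered so that the discrepancy function $e_p$ of the first $p$ of them satisfies*

$$e_p(s')-e_p(s)=O\big(\log(2+m|s'-s|)\big),\tag{20}$$

$$e_p(\Psi(s))-e_p(s)=O(1+m\eta^2),\tag{21}$$

*uniformly in $0\le p\le m$ and $s,s'\in[0,1]$.*

**PROOF.** The map $\Psi$ is an increasing homeomorphism of $[0,1]$. Put $t_j=\Psi^j(1/2)$ for $j\in\mathbb Z$. The *cells* $C_j=(t_j,t_{j+1}]$ partition $(0,1)$, and $\Psi$ maps $C_j$ onto $C_{j+1}$. The *weight* of a set is the number of lattice points in it. Let $L_j$ be the weight of $C_j$.

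We decide which cell receives each new point by the usual device of a weight-balanced tree. Its nodes are runs of consecutive cells of positive weight, and the root consists of all such cells. A node of weight $W$ with more than one cell is split into a left part, one middle cell and a right part. Their weights $W_1,W_2,W_3$ are chosen to satisfy $W_1,W_3\le W/2$; empty parts are dropped.

Send $m$ visits down the tree, one after another. Of the first $q$ visits to a node, send $\lfloor qW_1/W\rfloor$ to the left. Of the other $q'$, send $\lfloor q'W_3/(W_2+W_3)\rfloor$ to the right and the rest to the middle. Each of the three counts is nondecreasing in $q$, is within 2 of its share $qW_i/W$, and equals $W_i$ when $q=W$.

By induction down the tree, after $p$ visits to the root a left or right part of weight $W$ has had $pW/m$ visits, up to an error of at most 4. For a middle cell the error is at most 6. In particular, the number $k_j$ of visits to $C_j$ satisfies

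$$k_j=pL_j/m+O(1).\tag{22}$$

A run of cells of total weight $d$ is a disjoint union of $O(\log(2+d))$ nodes. Indeed, a run of several cells consists of the middle cell of the smallest node containing it, a final segment of the left part and an initial segment of the right part. Consider the smallest node containing such a segment. Either it is a single cell, or the segment includes its middle cell and one whole side. This node therefore has weight at most $2d$. There are $O(\log(2+d))$ levels below it, and the segment needs at most two nodes from each. It follows that the run has had

$$pd/m+O(\log(2+d))\tag{23}$$

visits.

Within a cell of weight $L$, label the lattice points $0,\dots,L-1$ from left to right, and use them in increasing order of $v_i$. After $k$ visits the labels used are $\{i<L:v_i<z\}$ for some $z\in[0,1]$. Apply (6) first to $d$ consecutive labels and then to all $L$ labels. Since $(d/L)\log(2+L)\le\log(2+d)$, the number used among the $d$ labels is

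$$zd+O(\log(2+d))=kd/L+O(\log(2+d)).$$

By (22), this is again of the form (23). The lattice points of any interval fill a run of cells and at most two partial cells, so (20) follows.

To prove (21), for $0\le k,x\le L$ let $A(L,k,x)$ be the number of $i<x$ for which $v_i$ is among the $k$ smallest of $v_0,\dots,v_{L-1}$. Changing one argument by 1 changes $A$ by at most 1.

Let $s\in C_j$ and $\Delta=1+m\eta^2$. Let $x$ and $x'$ be the weights of $(t_j,s]$ and $(t_{j+1},\Psi(s)]$. Since $|C_j|\le\eta$ and $g$ is Lipschitz,

$$\Psi(s)-s=|C_j|+O(\eta^2).$$

Hence $x'-x$ and $L_{j+1}-L_j$ are $O(\Delta)$, and by (22) so is $k_{j+1}-k_j$. The number of points used in $(s,\Psi(s)]$ is therefore

$$k_j-A(L_j,k_j,x)+A(L_{j+1},k_{j+1},x')=k_j+O(\Delta)=p(\Psi(s)-s)+O(\Delta).$$

This is (21) for $0<s<1$. The endpoints are fixed by $\Psi$. ∎

**PROOF OF (5).** We rearrange the van der Corput sequence and then insert a sparse set of further points, which produce the required discrepancy. [Inserting nonuniform points to prescribe the discrepancy is also done in Tan, Zhang and Zhou (2026).] Implied constants may now depend on $\varphi$ too.

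Let $N_1$ be a large power of two, and define

$$N_{i+1}=N_i+m_i,\qquad m_i=2^{k-\lceil3\log_2k\rceil}\quad\text{if }2^k\le N_i<2^{k+1}.$$

Then $m_i$ divides $N_i$, the ratio $N_i/m_i$ is of order $(\log N_i)^3$, and $i=O((\log N_i)^4)$. Let $V_p$ be the discrepancy function of $v_0,\dots,v_{p-1}$. The integer $N_i$ has $O(\log\log N_i)$ nonzero binary digits, so Fact 1 gives

$$\|V_{N_i}\|=O(\log\log N_i).\tag{24}$$

Put $\eta_i=\varphi(N_i)/N_i\le1/K$ and $\Psi_i=I+\eta_ig$. The *base sequence* is obtained from $(v_j)$ by ordering each lattice $\{v_j:N_i\le j<N_{i+1}\}$ as in Lemma 3, with $\eta=\eta_i$.

The functions $G_\pm=I\pm g/K$ are distribution functions with densities between $1/2$ and $3/2$. We take the further points, in order, from the two streams $(G_+^{-1}(v_j))_{j\ge0}$ and $(G_-^{-1}(v_j))_{j\ge0}$. Let $p_+$ and $p_-$ be the numbers taken so far. Start with the first $N_1$ base points. Whenever $u$ base points have been placed, where $N_i\le u<N_{i+1}$, insert points from the appropriate stream until

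$$p_+-p_-=\lfloor Ku\eta_i\rfloor,\tag{25}$$

and then place the next base point. This defines $x_1,x_2,\dots$, and $\mu_n\le3$.

Consider a large time $n$, with current values $u,i,p_+,p_-$. Put $S=p_++p_-=n-u$ and $\lambda=(p_+-p_-)/K$. The number $K\lambda$ lies between two successive targets in (25), so admissibility gives $\lambda\sim\varphi(N_i)$. The number $S$ is at most the total variation of the targets so far, starting from 0. Hence

$$S=O\Big(\sum_{j\le i}\varphi(N_j)\Big)=O\big(\varphi(N_i)(\log N_i)^5\big).$$

Since $\varphi(n)=O(n^\kappa)$, it follows that $0\le n-N_i\le N_i/(\log N_i)^2$ for large $n$. Writing $\omega_n=\varphi(n)^2/n$, we obtain

$$\lambda\sim\varphi(n),\qquad\eta_i\sim\varphi(n)/n,\qquad\eta_iS=O\big(\omega_n(\log n)^5\big).\tag{26}$$

Let $e$ be the discrepancy function of the $u-N_i$ points used from the current lattice. Then

$$D_n=\lambda g+V_{N_i}+V_{p_+}\circ G_++V_{p_-}\circ G_-+e.\tag{27}$$

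By (6) and (20), every term after the first is $O(\log n)$. Thus $\|D_n\|\sim\varphi(n)$, and

$$F_n(s)=s+\frac\lambda ng(s)+O\Big(\frac{\log n}n\Big).\tag{28}$$

It remains to bound the increment of each term of (27) between $s$ and $F_n(s)$. By (19), (28) and the uniform continuity of $|g'|$, the first term contributes at most

$$(1+\varepsilon/2+o(1))\,\omega_n+o(1).$$

The second contributes $O(\log\log n)$, by (24). Since $|F_n(s)-s|=O(\eta_i)$, the next two contribute $O(\log(2+\eta_iS))$, by (6).

The last term vanishes if $u=N_i$. If $u>N_i$, then $\lambda=u\eta_i+O(1)=n\eta_i+O(\eta_iS+1)$, and (28) becomes

$$F_n(s)=\Psi_i(s)+O\Big(\frac{\eta_iS+\log n}n\Big).$$

So, by (20) and (21),

$$e(F_n(s))-e(s)=O\big(1+m_i\eta_i^2+\log(2+\eta_iS+\log n)\big).$$

Here $m_i\eta_i^2=o(\omega_n)$, because $m_i=o(n)$. Combining these bounds with (7) and (26), we find

$$B_n\le(1+\varepsilon/2+o(1))\,\omega_n+O\big(\log(2+\omega_n)\big)+O(\log\log n).$$

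The middle term is at most $\varepsilon\omega_n/4+O(1)$, and $\omega_n\sim\|\alpha_n\|^2$. This proves (5). ∎

**PROOF OF THE COROLLARY.** Put $\varphi(n)=n^{1/2}\|\alpha_n^U\|$. Apply Fact 3 to the observations with indices in $(n,j]$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all $n<j\le2n$,

$$|\varphi(j)-\varphi(n)|\le(2(j-n)\log n)^{1/2}.$$

For $j-n\le n/(\log n)^2$ the right side is $o(\varphi(n))$, by Fact 2. Fact 2 also gives the other three conditions for admissibility, and it gives $\varphi(n)^2/n=O(\log\log n)$. Now apply Theorem 3. ∎
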